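# On the necessity of the Restricted Isometry Property in Levels for Fourier sampling

Claude

*Autonomous unpublished manuscript*

***Abstract*—The Restricted Isometry Property (RIP) in levels is a sufficient condition for the recovery of wavelet coefficients from Fourier samples. We ask how much of it is necessary, for one-dimensional signals and Haar or Daubechies wavelets. Suppose that a Fourier–wavelet matrix with columns of norm at most one gives uniform $\ell^2$ recovery of order $s$, amplifying noise by at most $\tau\ge2$. We prove that its rows can be reweighted to give the RIP in levels with $c(\log s/\log\tau)^2$ coefficients in each level. No such converse holds for general matrices. The order is sharp up to a constant when the signal length $N$ is unrestricted and $\tau$ lies between a constant and $s$. In particular, for $N$ quasi-polynomial in $s$, there are patterns of $s\operatorname{polylog}N$ frequencies which give recovery with bounded $\tau$, but for which no preconditioner gives the RIP in levels beyond order $C\log^2s$. The paper ends by showing that small perturbations do not restore the property.**

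## I. Introduction

Many scanning devices measure Fourier coefficients of a signal whose wavelet coefficients $w\in\mathbb C^N$ are nearly sparse. The data are then $y\approx Uw$, where $U$ is the matrix $P_\Omega\,\mathrm{DFT}\,\mathrm{DWT}^{-1}$ with suitably scaled rows and $\Omega$ is the sampling pattern. Compressed sensing estimates $w$ by solving

$$\min_{w'\in\mathbb C^N}\|w'\|_1\ \text{ subject to }\ \|Uw'-y\|_2\le\epsilon. \tag{1}$$

Motivated by the flip test of [3], Bastounis and Hansen [1], [2] introduced the *RIP in levels* ($\mathrm{RIP}_L$) and showed that it gives uniform error bounds for (1). For a fixed pattern they also reason in the opposite direction [1, Sections V and VI]. Experiments in which coefficients are permuted within levels suggest that the error bounds hold. This is taken as evidence that the matrix, or a small perturbation of it, has the $\mathrm{RIP}_L$.

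We study the last step of this reasoning. *If a Fourier sampling pattern is known to satisfy the error bounds, what order of the $\mathrm{RIP}_L$ must it have?* Since the scaling of the rows is not part of the pattern, we allow the matrix to be preconditioned.

For general matrices, recovery of arbitrarily high order does not give even the RIP of order two. For Fourier sampling in one dimension, we shall see that recovery of order $s$ with bounded noise amplification forces the $\mathrm{RIP}_L$ of order $\log^2s$, and in general no more.

## II. Uniform recovery and the RIP in levels

### A. Fourier–wavelet matrices

Let $N=2^l$ and $e(x)=e^{2\pi ix}$. We represent $\mathbb Z_N$ by the integers in $(-N/2,N/2]$ and write $\hat f(k)=N^{-1/2}\sum_tf(t)e(-kt/N)$. Put $h_j=N2^{-j}$.

Our orthonormal wavelet basis consists of the constant vector and the vectors $\psi_j(\cdot-nh_j)$, for $0\le j<l$ and $0\le n<2^j$. The translates of $\psi_j$ form level $j$, and the constant vector is added to level $0$. The level boundaries are thus $\mathbf M=(0,2,4,\dots,2^l)$. We write $w^{(j)}$ for the part of $w$ in level $j$.

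Throughout, we assume that there are $C_0\ge1$ and $\alpha\in(1/2,1]$, independent of $N$, such that $\psi_j$ is supported in a cyclic interval of at most $C_0h_j$ points and, for all $t$,

$$\|\psi_j\|_\infty\le C_0h_j^{-1/2},\qquad \|\psi_j(\cdot+t)-\psi_j\|_1\le C_0h_j^{1/2}(|t|/h_j)^\alpha. \tag{2}$$

We set $\gamma=\alpha-1/2$. Positive constants $c,C,C_1,\dots$ depend only on $C_0$ and $\alpha$.

**Remark 1.** Haar wavelets satisfy these assumptions with $\alpha=1$. Periodised Daubechies wavelets with $p\ge2$ vanishing moments satisfy them for some $\alpha>1/2$. The support condition is standard. For (2), put $\xi=2\pi k/2^j$, so that

$$|\hat\psi_j(k)|\le2^{-j/2}\prod_{i=2}^{l-j}|\cos(\xi/2^{i+1})|^p\,|\mathcal L(\xi/2^i)|,$$

where $\mathcal L$ is a trigonometric polynomial with $\mathcal L(0)=1$ and $\sup|\mathcal L|<2^{p-1}$ [12, Section 7.1]. The cosines telescope, and the product of the factors $|\mathcal L|$ is at most $C(1+|\xi|)^{\log_2\sup|\mathcal L|}$. Hence $|\hat\psi_j(k)|\le C2^{-j/2}(1+|\xi|)^{-1-\varepsilon}$ for some $\varepsilon\in(0,1/2)$, with constants depending on $p$. Fourier inversion gives the first bound in (2). Parseval's identity, followed by Cauchy–Schwarz on the support, gives the second for $\alpha<1/2+\varepsilon$.

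For weights $\mu:\mathbb Z_N\to[0,\infty)$, define

$$U_\mu=\operatorname{diag}(\sqrt\mu)\,\mathrm{DFT}\,\mathrm{DWT}^{-1}.$$

Its sampling pattern is $\Omega=\operatorname{supp}\mu$. If $f=\mathrm{DWT}^{-1}w$, then $\|U_\mu w\|_2^2=\sum_k\mu(k)|\hat f(k)|^2$.

A vector is *$(\mathbf r,\mathbf M)$-sparse* if it has at most $r_j$ non-zero entries in level $j$ for every $j$. The $\mathrm{RIP}_L$ constant $\delta_{\mathbf r,\mathbf M}(U)$ is the least $\delta$ such that $\big|\|Uw\|_2^2-\|w\|_2^2\big|\le\delta\|w\|_2^2$ for all such vectors.

### B. Uniform recovery

We use a form of the robust width property of Cahill and Mixon [4].

**Definition 1.** *A matrix $U$ has $(s,\tau)$-recovery if its columns have norm at most one and*

$$\|z\|_2\le\frac{\|z\|_1}{\sqrt s}+\tau\|Uz\|_2\quad\text{for all }z. \tag{3}$$

The condition on the columns fixes the scale on which noise is measured. As in [4], inequality (3) is equivalent, up to constants, to the $\ell^2$ error bound of [1]. To see this, let $\tilde s=\sum_js_j$ and let $\sigma_{\mathbf s,\mathbf M}(w)_1$ be the $\ell^1$ distance from $w$ to the $(\mathbf s,\mathbf M)$-sparse vectors. The bound in question says that, whenever $\|Uw-y\|_2\le\epsilon$, solutions $\tilde w$ of (1) satisfy

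$$\|w-\tilde w\|_2\le D_1\frac{\sigma_{\mathbf s,\mathbf M}(w)_1}{\sqrt{\tilde s}}+D_2\,\epsilon. \tag{4}$$

Taking $y=0$ and $\epsilon=\|Uw\|_2$ forces $\tilde w=0$. So (4) implies (3) with $s=\tilde s/D_1^2$ and $\tau=D_2$.

Conversely, since $\|\tilde w\|_1\le\|w\|_1$, the error $z=\tilde w-w$ satisfies $\|z\|_1\le2\sqrt{\tilde s}\|z\|_2+2\sigma_{\mathbf s,\mathbf M}(w)_1$. For every $\mathbf s$ with $\tilde s\le s/16$, inequality (3) therefore gives (4) with $D_1=1$ and $D_2=4\tau$. It also gives $\|z\|_1\le4\sigma_{\mathbf s,\mathbf M}(w)_1+8\tau\sqrt{\tilde s}\,\epsilon$.

### C. Is the RIP necessary?

Suitable random Fourier patterns have the RIP [9] or the $\mathrm{RIP}_L$ [10] after their rows are reweighted. On the other hand, several random ensembles are known to give recovery in regimes where they do not have the RIP [4], [6], [7].

The closest earlier result is due to Cahill, Chen and Wang [5], who allow preconditioning. Given $\delta<1/\sqrt2$ and large $s$, they construct a matrix with the null space property of order $s$ whose kernel is not the kernel of any matrix with $\delta_{2s}\le\delta$. A weighted version appears in [8]. These matrices are built by modifying a kernel rather than by choosing frequencies, and the failure is shown at order $2s$.

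The next example shows that any converse must use the structure of the matrix.

**Example 1.** Let $G=[G_1,G_2]$, where the blocks are $m\times n$ with independent $\mathcal N(0,1/m)$ entries, $m\ge Cs\log n$ and $n\ge Cm$. By standard estimates [17, Chapters 6 and 9], with high probability the columns have norm at most $2$, inequality (3) holds with $\tau=C$, and $\frac n{2m}I\preceq G_iG_i^*\preceq\frac{2n}mI$.

Fix $\eta\in(0,1)$ and put $U=\frac14[G_1,G_1+\eta G_2]$. Since $U(x,y)=\frac14G(x+y,\eta y)$, this matrix has $(c\eta^2s,C/\eta)$-recovery. However, for every matrix $T$,

$$\sum_{i\le n}\|TU(e_{n+i}-e_i)\|_2^2\le4\eta^2\sum_{i\le n}\|TUe_i\|_2^2.$$

Thus $\delta_2(TU)\ge1-4\eta^2$, however large $s$ is.

## III. The order of the RIP in levels

### A. Recovery implies the $\mathrm{RIP}_L$

Our first result applies to every sampling pattern, deterministic or random.

**Theorem 1.** *Let $s,\tau\ge2$ and suppose that $U_\mu$ has $(s,\tau)$-recovery. Then there are weights $\mu'\ge0$, supported in $\operatorname{supp}\mu$, such that for all $w$,*

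$$\Big|\|U_{\mu'}w\|_2^2-\|w\|_2^2\Big|\le C\Big(\frac{\log\tau}{\log s}\Big)^2\sum_j\|w^{(j)}\|_1^2. \tag{5}$$

*In particular, $\delta_{\mathbf r,\mathbf M}(U_{\mu'})\le C(\log\tau/\log s)^2\max_jr_j$ for every $\mathbf r$.*

The constant does not depend on $N$ or on the number of levels. Moreover, $U_{\mu'}=TU_\mu$ for a diagonal matrix $T$.

### B. Can the order be improved?

The second result shows that it cannot, even with non-diagonal preconditioners.

**Theorem 2.** *There is a constant $C_*\ge1$ with the following property. Let $1\le a\le d$, $g\ge2$ and $r\ge1$ be integers, and put*

$$s=g^d,\qquad N_0=(gdr)^{C_*d^2},\qquad\Theta=\frac{C_*\,g\,d^2}{a^2r}.$$

*For every $N=2^l\ge2N_0$ there are weights $\mu$ such that:*

1) *$U_\mu$ has $(s,C_*3^a)$-recovery.*
2) *$|\operatorname{supp}\mu|\le C_*9^as\log^4N$.*
3) *Let $T$ be any matrix with $N$ columns, let $j$ be a level with $2^j\ge N_0$, and let $\Lambda_\pm\ge0$. If*
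$$\Lambda_-\|x\|_2^2\le\|TU_\mu x\|_2^2\le\Lambda_+\|x\|_2^2$$
*for all $r$-sparse $x$ supported in level $j$, then $\Lambda_-\le\Theta\Lambda_+$.*

*In particular, $\delta_{\mathbf r,\mathbf M}(TU_\mu)\ge1-2\Theta$ whenever $r_j\ge r$ for such a level.*

Fix the wavelet family. Let $r^*(s,\tau)$ be the largest integer $r\ge0$ with the following property: for every $N$ and every $U_\mu$ with $(s,\tau)$-recovery, some $T$ gives $\delta_{\mathbf r,\mathbf M}(TU_\mu)\le1/2$. Here $r_j$ is the smaller of $r$ and the size of level $j$.

**Corollary 1.** *If $3C_*\le\tau\le s$, then*

$$c\Big(\frac{\log s}{\log\tau}\Big)^2\le1+r^*(s,\tau)\le C\Big(\frac{\log s}{\log\tau}\Big)^2.$$

*Proof.* The lower bound follows from Theorem 1. For the upper bound, apply Theorem 2 with $g=2$, $d=\lceil\log_2s\rceil$ and the largest integer $a$ such that $C_*3^a\le\tau$. Then $1\le a\le d$ and $a\ge c\log\tau$. If $r>8C_*d^2/a^2$, we have $1-2\Theta>1/2$. ∎

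**Remark 2** (Three cases of Theorem 2).

1) *Bounded noise amplification.* Take $g=2$ and $a=1$. Then $O(s\log^4N)$ samples give recovery of order $s$, while $\delta_{\mathbf r,\mathbf M}\ge1-C\log^2s/r$ for every preconditioner. When $r$ is a fixed multiple of $\log^2s$, one can take $\log N=O(\log^2s\,\log\log s)$.
2) *Polynomial signal length.* Fix $d$ and take $a=1$, $r=g^2$ and $g\to\infty$. With $N\le s^{Cd}$, the constant at order $s^{2/d}$ is at least $1-o(1)$.
3) *Noiseless experiments.* Take $g=2$ and $a=d$. Every $s/16$-sparse vector is recovered exactly from exact data, so every permutation test on such vectors succeeds. Yet $\delta_{\mathbf r,\mathbf M}\ge1-C/r$, independently of $s$.

## IV. From recovery to the RIP in levels

### A. Positive weights

For $F(k)=\sum_{t\in\mathbb Z_N}c_te(-kt/N)$, we call $(c_t)$ the *kernel* of $F$ and put $\|F\|_A=\sum_t|c_t|$. This norm is submultiplicative, is invariant under conjugation, and dominates the supremum norm. For a measure $\pi$, write $\pi(F)=\sum_k\pi(k)F(k)$.

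**Lemma 1.** *Let $\pi$ be a probability measure on $\mathbb Z_N$, let $\Gamma\subseteq\mathbb Z_N$, and let $s,\tau\ge2$. Suppose that*

$$|\pi(F)|\le\frac{\|F\|_A}{\sqrt s}+\tau\max_\Gamma|F|\quad\text{for all }F. \tag{6}$$

*Then there is a probability measure $\rho$ on $\Gamma$ such that $|\rho(F)-\pi(F)|\le C(\log\tau/\log s)^2\|F\|_A$ for all $F$.*

*Proof.* Taking $F=1$ shows that $\Gamma$ is non-empty. Define $\beta\in[0,1/2]$ by

$$4\beta=\min_\rho\ \max_{u_0}\ \big(\rho(u_0)-\pi(u_0)\big),$$

where $\rho$ ranges over probability measures on $\Gamma$ and $u_0$ over real functions with $\|u_0\|_A\le1$. By taking real and imaginary parts, it suffices to show that $\beta\le C(\log\tau/\log s)^2$. Assume $\beta>0$.

By the minimax theorem, some $u_0$ satisfies $u_0-\pi(u_0)\ge4\beta$ everywhere on $\Gamma$. The function $u=(u_0-\pi(u_0))/2$ then has

$$\|u\|_A\le1,\qquad\pi(u)=0,\qquad\beta\le u\le1\ \text{ on }\Gamma.$$

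Let $T_d$ be the Chebyshev polynomial of degree $d=\lceil\log(8\tau)/(2\sqrt\beta)\rceil$, and set

$$q(x)=\eta\,T_d\Big(\frac{1+\beta-2x}{1-\beta}\Big),\qquad \eta=T_d\Big(\frac{1+\beta}{1-\beta}\Big)^{-1}\le2e^{-2d\sqrt\beta}\le\frac1{4\tau}.$$

Then $q(0)=1$ and $|q|\le\eta$ on $[\beta,1]$. We shall apply (6) to $F=q(u)$.

On $(-\infty,\beta]$ the polynomial $q$ is convex and decreasing, so it lies above its tangent $1+q'(0)x$. On $[\beta,1]$ this tangent is at most $q(\beta)=\eta$. Hence $q(x)\ge1+q'(0)x-2\eta$ on $[-1,1]$. Since $\pi(u)=0$, we obtain $\pi(q(u))\ge1-2\eta\ge3/4$.

The function $(1+\beta-2u)/(1-\beta)$ has $A$-norm at most $7$. The recurrence $T_{n+1}(y)=2yT_n(y)-T_{n-1}(y)$ therefore gives $\|q(u)\|_A\le15^d\eta$. Now (6) yields

$$\frac34\le\frac{15^d\eta}{\sqrt s}+\frac14,$$

and so $15^d\ge\sqrt s$. Since $d\le C\log\tau/\sqrt\beta$, the bound on $\beta$ follows. ∎

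### B. Dyadic frequency bands

We shall apply Lemma 1 in each frequency band. First we record that

$$|\hat\psi_j(k)|\le C2^{-j/2}\min\big\{|k|/2^j,\ (2^j/|k|)^\alpha\big\}. \tag{7}$$

The first bound holds because $\psi_j$ has sum zero, support of length at most $C_0h_j$, and $\ell^1$ norm at most $Ch_j^{1/2}$. For the second, use (2) with $t=\lfloor N/(2|k|)\rfloor$, for which $|e(kt/N)-1|\ge\sqrt2$.

Fix a smooth even function $\theta$ which is non-increasing on $[0,\infty)$, equals $1$ on $[0,1/2]$ and vanishes on $[1,\infty)$. On $\mathbb Z_N$, put $\theta_i(k)=\theta(k/2^i)$ for $i\ge0$, and put $\theta_i=0$ for $i<0$. For $0\le i\le l$, define

$$\chi_i=\theta_i-\theta_{i-1},\qquad\tilde\chi_i=\theta_{i+1}-\theta_{i-2},\qquad m_i=\sum_k\chi_i(k).$$

The functions $\chi_i$ are non-negative and sum to $1$. Each is supported in $|k|<2^i$, and $c2^i\le m_i\le2^{i+1}$. Also, $\tilde\chi_i=1$ on $\operatorname{supp}\chi_i$, and $\tilde\chi_i(0)=0$ for $i\ge2$.

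For $0\le i<l$, Poisson summation shows that the kernel of $\theta_i$ is the periodisation of $h_i^{-1}\check\theta(t/h_i)$, where $\check\theta$ is a Schwartz function. For $i\ge l$ the kernel is the unit mass at $0$. Thus the kernel $\kappa$ of either $\chi_i$ or $\tilde\chi_i$ satisfies

$$\sum_t|\kappa(t)|(1+|t|/h_i)\le C,\qquad V(\kappa)\le C/h_i, \tag{8}$$

where $V(f)=\sum_t|f(t+1)-f(t)|$.

**Lemma 2.** *Let $0\le i\le l$.*

1) *If $\hat f=F\chi_i$, then $\|\mathrm{DWT}f\|_1\le C2^{i/2}\|F\|_A$.*
2) *If $\psi$ is a basis vector in level $j$, then $\|\tilde\chi_i\hat\psi\|_A\le C2^{-i/2}2^{-\gamma|i-j|}$.*
3) *If the columns of $U_\mu$ have norm at most one, then $\sum_{|k|\le2^i}\mu(k)\le C2^i$.*

*Proof.* 1) The supporting intervals of the translates of $\psi_j$ have bounded overlap. The corresponding coefficients of $f$ therefore have $\ell^1$ norm at most $Ch_j^{-1/2}\|f\|_1$. Since $\psi_j$ has sum zero, this norm is also at most $Ch_j^{1/2}V(f)$. Use the first bound for $j<i$ and for the constant vector, and the second for $j\ge i$. This gives

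$$\|\mathrm{DWT}f\|_1\le C\big(h_i^{-1/2}\|f\|_1+h_i^{1/2}V(f)\big).$$

Now $f$ is $\sqrt N$ times the convolution of the kernels of $F$ and $\chi_i$. By (8), the right side is at most $C(N/h_i)^{1/2}\|F\|_A$.

2) If $\kappa$ is the kernel of $\tilde\chi_i$, then $\|\tilde\chi_i\hat\psi\|_A=N^{-1/2}\|\kappa*\psi\|_1$. This is at most $C2^{-j/2}$, which suffices for $i\le j+1$. For $i\ge j+2$ the kernel has sum zero, so (2) and (8) give

$$N^{-1/2}\|\kappa*\psi\|_1\le N^{-1/2}\sum_t|\kappa(t)|\,\|\psi(\cdot-t)-\psi\|_1\le C2^{-j/2}2^{-\alpha(i-j)}.$$

3) For each $k$, the numbers $|\hat\psi(k)|^2$ sum to $1$ over the basis. By (7), there is an integer constant $C_1$ such that the levels $j>i+C_1$ contribute at most $1/2$ when $|k|\le2^i$. Hence $\frac12\sum_{|k|\le2^i}\mu(k)$ is at most the sum of the squared norms of the columns in the remaining levels. There are at most $2^{i+C_1+1}$ such columns. ∎

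### C. Proof of Theorem 1

Put $\pi_i=\chi_i/m_i$ and $\Gamma_i=\operatorname{supp}\mu\cap\operatorname{supp}\chi_i$. Given $F$, let $z$ be the wavelet coefficients of the function with Fourier transform $F\chi_i$. Cauchy–Schwarz and Lemma 2 give

$$|\pi_i(F)|\le C2^{-i/2}\|z\|_2,\qquad\|z\|_1\le C2^{i/2}\|F\|_A,\qquad\|U_\mu z\|_2\le C2^{i/2}\max_{\Gamma_i}|F|.$$

By (3), inequality (6) holds for $\pi_i$ and $\Gamma_i$ with parameters $s/C_2^2$ and $C_2\tau$, for some $C_2\ge2$.

If $s<C_2^4$, then (5) holds with $\mu'=0$ and a large enough constant. Otherwise, Lemma 1 gives probability measures $\rho_i$ on $\Gamma_i$ with

$$|\rho_i(F)-\pi_i(F)|\le C\beta\|F\|_A,\qquad\text{where now }\beta=(\log\tau/\log s)^2.$$

Define $\mu'=\sum_im_i\rho_i$ and let $f=\mathrm{DWT}^{-1}w$. Since $\sum_im_i\pi_i=1$, and $\tilde\chi_i=1$ on the supports of $\rho_i$ and $\pi_i$,

$$\|U_{\mu'}w\|_2^2-\|w\|_2^2=\sum_im_i\,(\rho_i-\pi_i)\big(|\tilde\chi_i\hat f|^2\big).$$

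By part 2) of Lemma 2, the absolute value of this sum is at most

$$C\beta\sum_i2^i\|\tilde\chi_i\hat f\|_A^2\le C\beta\sum_i\Big(\sum_j2^{-\gamma|i-j|}\|w^{(j)}\|_1\Big)^2.$$

Young's convolution inequality gives (5). The last assertion follows from $\|w^{(j)}\|_1^2\le r_j\|w^{(j)}\|_2^2$. ∎

## V. Sampling patterns without the RIP in levels

### A. Signed weights

A lower bound such as (3) can be proved with weights of either sign, whereas the $\mathrm{RIP}_L$ requires positive weights. We therefore construct a set of frequencies on which signed weights perform far better than positive ones.

Two classical ideas enter. Signed averages of Riesz products were used by Drury [13] and Méla [14] to suppress Fourier coefficients. The bound on polynomials between integer points is that of Ehlich and Zeller [15], and the duality argument is close to the approximate inclusion–exclusion of Linial and Nisan [16].

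Write $\|x\|_{\mathbb T}$ for the distance from $x$ to the nearest integer.

**Lemma 3.** *Let $1\le a\le d$, $g\ge2$ and $r\ge1$ be integers, and put $Q=27gd^2$. There are a power of two $L$ with $2\le L\le(gdr)^{Cd^2}$, elements $b_1,\dots,b_Q\in\mathbb Z_L$, and a real function $v(k)=\sum_{b\in\mathbb Z_L}c_be(bk/L)$ such that:*

1) *The mean of $|v|$ on $\mathbb Z_L$ is at most $9^a$.*
2) *$|c_0-1|\le2g^{-d}$, and $|c_b|\le2g^{-d}$ for $b\ne0$.*
3) *If $v(k)\ne0$, then $\|b_ik/L\|_{\mathbb T}\le1/(6r)$ for at least $a^2$ indices $i$.*
4) *For each $i$, the elements $0,b_i,\dots,(r-1)b_i$ are distinct.*

*Proof. Step 1: extrapolation.* Let $I=[a^2,a^2+2d^2]$. Suppose that a real polynomial $q$ of degree at most $d$ is bounded by $1$ in absolute value on $I\cap\mathbb Z$. Markov's inequality gives $\max_I|q'|\le\max_I|q|$. Every point of $I$ is within $1/2$ of $I\cap\mathbb Z$, so $\max_I|q|\le2$. The extremal property of Chebyshev polynomials then gives

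$$|q(0)|\le2T_d(1+a^2/d^2)\le2e^{\sqrt2a}\le9^a.$$

By the Hahn–Banach theorem there are real numbers $\zeta_n$, for $n\in I\cap\mathbb Z$, with

$$\sum_n|\zeta_n|\le9^a,\qquad\sum_n\zeta_nq(n)=q(0)\quad\text{whenever }\deg q\le d. \tag{9}$$

Note that $n\le3d^2$ in these sums.

*Step 2: the elements $b_i$.* Put $H=100gdr^3$, and let $L$ be the least power of two exceeding $2H(Q(4H+1))^{6d^2}$. Consider the non-zero vectors $u\in\mathbb Z^Q$ with $\|u\|_\infty\le2H$ and at most $6d^2$ non-zero entries. There are at most $(Q(4H+1))^{6d^2}$ of them. For independent uniform $b_i$, each relation $\sum_iu_ib_i=0$ in $\mathbb Z_L$ has probability at most $2H/L$. We may therefore choose the $b_i$ so that no such relation holds. This gives 4).

*Step 3: a signed average of products.* Define

$$\Phi(x)=4^H\binom{2H}H^{-1}\cos^{2H}(\pi x)=\sum_{|t|\le H}\phi_te(tx).$$

Then $\Phi\ge0$, $\phi_0=1$ and $0\le\phi_t\le1$. Let

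$$v_0(k)=\sum_n\zeta_n\ \mathbb E_{|S|=n}\prod_{i\in S}\Phi(b_ik/L),$$

where $S$ is a uniformly chosen $n$-element subset of $\{1,\dots,Q\}$.

By Step 2, vectors $u$ with $\|u\|_\infty\le H$ and at most $3d^2$ non-zero entries give distinct frequencies $\sum_iu_ib_i$. In particular, every product over at most $3d^2$ indices has mean $1$. If $u$ has $p$ non-zero entries, the coefficient of its frequency in $v_0$ is

$$\Big(\prod_i\phi_{u_i}\Big)\sum_n\zeta_n\binom np\Big/\binom Qp.$$

By (9), this equals $1$ for $p=0$ and vanishes for $1\le p\le d$. For $p>d$ its absolute value is at most $9^a(3d^2/Q)^d\le g^{-d}$.

*Step 4: truncation.* Define $v$ by the same formula, with $\Phi(x)$ replaced by zero whenever $\|x\|_{\mathbb T}>1/(6r)$. Properties 1) and 3) follow from (9) and from $n\ge a^2$.

Since $\cos y\le e^{-y^2/2}$ for $|y|\le\pi/2$, the discarded values of $\Phi$ are at most $\eta=(2H+1)e^{-H/(4r^2)}$. The product over $S$ therefore decreases by at most $\eta\sum_{i\in S}\prod_{i'\in S\setminus\{i\}}\Phi(b_{i'}k/L)$, which has mean at most $3d^2\eta$. Hence the mean of $|v-v_0|$ is at most $9^a\cdot3d^2\eta$. Our choice of $H$ makes this at most $g^{-d}$, which proves 2). ∎

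### B. Proof of Theorem 2

We use the following result of Brugiapaglia, Dirksen, Jung and Rauhut [11, Theorem 1.1].

**Lemma 4.** *There are absolute constants $\kappa_0,c_0,c_1>0$ with the following property. Let $X_1,\dots,X_m$ be independent copies of a random vector $X\in\mathbb C^N$ with $\|X\|_\infty\le K$. Let $\mathcal T\subseteq\{w:\|w\|_1\le\sqrt{s'}\}$ and $0<\delta<\kappa_0$, and suppose that*

$$m\ge c_0K^2\delta^{-2}s'\log(eN)\log^2(s'K^2/\delta).$$

*Then, with probability exceeding $1-2\exp(-\delta^2m/(s'K^2))$,*

$$\sup_{w\in\mathcal T}\Big|\frac1m\sum_i|\langle w,X_i\rangle|^2-\mathbb E|\langle w,X\rangle|^2\Big|\le c_1\delta\Big(1+\sup_{w\in\mathcal T}\mathbb E|\langle w,X\rangle|^2\Big).$$

Apply Lemma 3 with $C_3g$ in place of $g$, where the integer constant $C_3$ will be chosen in Step 3. Put $s'=C_3s$. Then $Q=27C_3gd^2$, and the errors in part 2) of that lemma are at most $2/s'$.

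Let $L'=C_4L$, where the integer constant $C_4$ will be chosen in Step 2. For $C_*$ large enough, $N_0\ge6rL'$. In particular $L$ divides $N$, so $v$ is a function on $\mathbb Z_N$.

*Step 1: the weights before subsampling.* By the weak-type Hardy–Littlewood maximal inequality on $\mathbb Z_L$, there is a $k_0$ such that

$$\sum_{|k|\le n}|v(k-k_0)|\le C9^a(2n+1)\quad\text{for all }n\ge0.$$

Replace $v$ by $v(\cdot-k_0)$, which changes neither $c_0$ nor any $|c_b|$. Define

$$\nu(k)=|v(k)|+\mathbf 1_{\{|k|\le L'\}}.$$

By (7), every basis vector $\psi$ in level $j$ satisfies

$$|\hat\psi(k)|^2\le C2^{-j}(1+|k|/2^j)^{-2\alpha}\le\frac C{1+|k|}. \tag{10}$$

We now sum over dyadic ranges of $|k|$. Since $2\alpha>1$, the columns of $U_\nu$ have squared norm at most $C9^a$. In the same way,

$$Z:=\sum_k\frac{\nu(k)}{1+|k|}\le C9^a\log N.$$

*Step 2: a lower bound for $U_\nu$.* Write $f=\mathrm{DWT}^{-1}w=f_0+f_1$. Here $f_1$ lies in the span $W$ of the levels with $2^j\ge L$, and $f_0$ lies in the span of the other levels.

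The Fourier multiplier $e(bk/L)$ is translation by $bN/L$. It permutes the basis vectors of each level in $W$, and distinct values of $b\in\mathbb Z_L$ send a given basis vector to distinct vectors. Thus the multiplier $v$ acts on $W$ by a matrix whose entries differ from those of the identity by at most $2/s'$.

The multiplier $|v|$ is also a combination of these translations, so it preserves $W$. It therefore produces no cross term between $f_0$ and $f_1$, and

$$\sum_k|v||\hat f|^2\ge\sum_k|v||\hat f_1|^2\ge\sum_kv|\hat f_1|^2\ge\|f_1\|_2^2-\frac2{s'}\|w\|_1^2. \tag{11}$$

To control $f_0$, note that $\sum_nx_n\psi_j(\cdot-nh_j)$ has Fourier transform $\hat\psi_jP_x$, where

$$P_x(k)=\sum_{n=0}^{2^j-1}x_ne(-nk/2^j).$$

The sum of $|P_x|^2$ over a period is $2^j\|x\|_2^2$. For $2^j<L$, applying (7) to one period at a time gives

$$\|\mathbf 1_{\{|k|>L'\}}\hat\psi_jP_x\|_2\le C(2^j/L')^\gamma\|x\|_2.$$

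Summing over these levels and choosing $C_4$ large, we obtain $\|\mathbf 1_{\{|k|>L'\}}\hat f_0\|_2\le\|f_0\|_2/2$. Hence

$$\|f_0\|_2\le2\|\mathbf 1_{\{|k|\le L'\}}\hat f\|_2+2\|f_1\|_2.$$

Together with (11), this proves

$$\|w\|_2^2\le C_5\Big(\|U_\nu w\|_2^2+\frac{\|w\|_1^2}{s'}\Big), \tag{12}$$

where $C_5$ is an absolute constant.

*Step 3: subsampling.* We use variable density sampling, as in [9]. Draw $k_1,\dots,k_m$ independently, choosing $k$ with probability $\nu(k)/(Z(1+|k|))$. Set

$$\mu_0=\frac Zm\sum_{i=1}^m(1+|k_i|)\mathbf 1_{\{k_i\}}.$$

Let $X$ be the conjugate of row $k$ of $\mathrm{DFT}\,\mathrm{DWT}^{-1}$, multiplied by $\sqrt{Z(1+|k|)}$. Then $\mathbb E|\langle w,X\rangle|^2=\|U_\nu w\|_2^2$. By (10), we may take $K^2=C9^a\log N$.

Apply Lemma 4 to $\mathcal T=\{w:\|w\|_1\le\sqrt{s'},\ \|U_\nu w\|_2\le1\}$, with a fixed $\delta<\min\{\kappa_0,1/(4c_1)\}$. Since $9^as\le N$, some $m\le C9^as'\log^4N$ gives a positive probability of success. Fix a successful draw. By homogeneity, for all $w$,

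$$\Big|\|U_{\mu_0}w\|_2^2-\|U_\nu w\|_2^2\Big|\le\frac12\Big(\|U_\nu w\|_2^2+\frac{\|w\|_1^2}{s'}\Big).$$

It follows that the columns of $U_{\mu_0}$ have squared norm at most $C_69^a$. If we choose $C_3\ge2C_5$, then (12) gives

$$\|w\|_2^2\le2C_5\|U_{\mu_0}w\|_2^2+\frac{\|w\|_1^2}s.$$

Thus $\mu=\mu_0/(C_69^a)$ satisfies parts 1) and 2) of the theorem.

*Step 4: arbitrary preconditioners.* Fix $T$ and a level $j$ with $2^j\ge N_0$. For $x$ supported in this level,

$$TU_\mu x=\sum_{\omega\in\mathbb Z_{2^j}}P_x(\omega)y_\omega,\qquad y_\omega=\sum_{k\equiv\omega\ (\mathrm{mod}\ 2^j)}\sqrt{\mu(k)}\,\hat\psi_j(k)\,Te_k.$$

Define the positive measure $\lambda(\omega)=\|y_\omega\|_2^2$. Averaging $\|TU_\mu x\|_2^2$ over the cyclic shifts of $x$ removes the cross terms. Hence, for every $r$-sparse $x$,

$$\Lambda_-\|x\|_2^2\le\sum_\omega\lambda(\omega)|P_x(\omega)|^2\le\Lambda_+\|x\|_2^2. \tag{13}$$

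Taking $x$ to be a coordinate vector shows that $\lambda$ has total mass at least $\Lambda_-$.

Let $B_0$ be the set of residues of the integers $|k|\le L'$. For $1\le i\le Q$, let

$$B_i=\{\omega:\|b_i(\omega-k_0)/L\|_{\mathbb T}\le1/(6r)\}.$$

Since $\operatorname{supp}\mu\subseteq\operatorname{supp}\nu$, every point of $\operatorname{supp}\lambda$ lies either in $B_0$ or in at least $a^2$ of the other sets.

For each set we choose a test vector $x$ with $r$ entries of modulus one. For $B_0$, place ones at positions $0,\dots,r-1$. For $B_i$, place $e(nb_ik_0/L)$ at position $nb_i2^j/L$ modulo $2^j$, for $0\le n<r$. These positions are distinct by part 4) of Lemma 3.

On the corresponding set, each of the $r$ terms of $P_x$ has real part at least $\cos(\pi/3)=1/2$. For $B_0$ this uses $2^j\ge6rL'$. Thus (13) gives $\lambda(B_i)\le4\Lambda_+/r$ for $0\le i\le Q$. Consequently,

$$\Lambda_-\le\lambda(B_0)+\frac1{a^2}\sum_{i=1}^Q\lambda(B_i)\le\frac{8Q}{a^2r}\Lambda_+.$$

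This proves part 3). Finally, if $\delta=\delta_{\mathbf r,\mathbf M}(TU_\mu)<1$, take $\Lambda_\pm=1\pm\delta$ to obtain $\delta\ge1-2\Theta$. ∎

**Remark 3** (Partial Fourier matrices). Both theorems also hold when the wavelet basis is replaced by the standard basis, regarded as a single level. For Theorem 1, applying (3) to the kernel of $F$ gives (6) directly, with $\pi$ uniform and $\Gamma=\operatorname{supp}\mu$. For Theorem 2, take $\nu=|v|$, sample with probability proportional to $\nu$, and use $W=\mathbb C^N$ and $2^j=N$. Thus the order $(\log s/\log\tau)^2$ is also sharp for the ordinary RIP of partial Fourier matrices.

## VI. Perturbed matrices

Bastounis and Hansen also consider the possibility that a successful matrix is only close to one with the $\mathrm{RIP}_L$. The matrices of Theorem 2 are not, even after preconditioning.

**Theorem 3.** *Let $U_\mu$ be as in Theorem 2, and suppose that $r_j\ge r$ for a level with $2^j\ge N_0$. If $TU_\mu=R+E$ and $\delta_{\mathbf r,\mathbf M}(R)\le\delta<1$, then*

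$$\|E\|_2\ge\sqrt{1-\delta}-3\sqrt\Theta.$$

*Proof.* We may assume that $\|E\|_2<\sqrt{1-\delta}$. Part 3) of Theorem 2 then applies with $\sqrt{\Lambda_-}=\sqrt{1-\delta}-\|E\|_2$ and $\sqrt{\Lambda_+}=\sqrt{1+\delta}+\|E\|_2<3$. ∎

For the first case of Remark 2, with $\delta$ fixed, the perturbation must therefore be comparable in norm to a column of $R$ once $r$ is a large multiple of $\log^2s$.

The patterns of Theorem 2 come from an existence argument and are one-dimensional, so they do not decide the conjecture of [1] on radial lines. A second question concerns the signal length, which is unrestricted in Corollary 1. If $N$ is at most a fixed power of $s$, Theorem 1 still applies, and the second case of Remark 2 gives a polynomial gap when that power is large enough. The exact order forced by recovery in this range remains open.

## References

[1] A. Bastounis and A. C. Hansen, "On random and deterministic compressed sensing and the Restricted Isometry Property in Levels," in *Proc. Int. Conf. Sampling Theory and Applications*, 2015.

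[2] A. Bastounis and A. C. Hansen, "On the absence of the RIP in real-world applications of compressed sensing and the RIP in levels," arXiv:1411.4449, 2014.

[3] B. Adcock, A. C. Hansen, C. Poon, and B. Roman, "Breaking the coherence barrier: A new theory for compressed sensing," *Forum Math. Sigma*, vol. 5, 2017.

[4] J. Cahill and D. G. Mixon, "Robust width: A characterization of uniformly stable and robust compressed sensing," arXiv:1408.4409, 2014.

[5] J. Cahill, X. Chen, and R. Wang, "The gap between the null space property and the restricted isometry property," arXiv:1506.03040, 2015.

[6] S. Foucart, "Stability and robustness of $\ell_1$-minimizations with Weibull matrices and redundant dictionaries," *Linear Algebra Appl.*, vol. 441, pp. 4–21, 2014.

[7] S. Dirksen, G. Lecué, and H. Rauhut, "On the gap between RIP-properties and sparse recovery conditions," arXiv:1504.05073, 2015.

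[8] X. Liu and Y. Liang, "A signal recovery guarantee with Restricted Isometry Property and Null Space Property for weighted $\ell_1$ minimization," arXiv:2410.06794, 2024.

[9] F. Krahmer and R. Ward, "Stable and robust sampling strategies for compressive imaging," *IEEE Trans. Image Process.*, vol. 23, no. 2, pp. 612–622, 2014.

[10] C. Li and B. Adcock, "Compressed sensing with local structure: Uniform recovery guarantees for the sparsity in levels class," *Appl. Comput. Harmon. Anal.*, vol. 46, 2019.

[11] S. Brugiapaglia, S. Dirksen, H. C. Jung, and H. Rauhut, "Sparse recovery in bounded Riesz systems with applications to numerical methods for PDEs," arXiv:2005.06994, 2020.

[12] I. Daubechies, *Ten Lectures on Wavelets*. SIAM, 1992.

[13] S. W. Drury, "Sur les ensembles de Sidon," *C. R. Acad. Sci. Paris Sér. A*, vol. 271, 1970.

[14] J.-F. Méla, "Mesures $\varepsilon$-idempotentes de norme bornée," *Studia Math.*, vol. 72, 1982.

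[15] H. Ehlich and K. Zeller, "Schwankung von Polynomen zwischen Gitterpunkten," *Math. Z.*, vol. 86, 1964.

[16] N. Linial and N. Nisan, "Approximate inclusion-exclusion," *Combinatorica*, vol. 10, 1990.

[17] S. Foucart and H. Rauhut, *A Mathematical Introduction to Compressive Sensing*. Birkhäuser, 2013.
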